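# The Price of Exact Selective Inference after Randomized Convex Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the precision that is lost by insisting on exact selective inference. The data are Gaussian with known variance, and the selection event is an arbitrary convex set for the response plus Gaussian noise of relative size $\tau$. Let $D$ be the total Fisher information spent on selection, and let $v_1$ be the largest Cramér–Rao variance afterwards. We prove that selection raises the total variance of the best unbiased estimator by at most $D+16D\sqrt{v_1}/\tau$. The bound is sharp up to a constant and involves neither the dimension nor the number of constraints.

We also prove that the variance of this estimator determines, up to constants depending on the confidence level, the mean squared length of the optimal exact interval. On average over an orthonormal basis of contrasts, exact intervals are therefore at most a constant times the geometric mean of the data splitting length and the largest Cramér–Rao length. As a further consequence, the probability of a convex event is determined by its conditional mean and covariance up to a factor $e^{O(D)}$. This extends the slicing theorem of convex geometry, with $D$ in place of the dimension.

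## 1 Introduction

Exact confidence intervals after model selection, introduced for the LASSO by Lee et al. (2016), can be very long. Their expected length is typically infinite (Kivaranovic and Leeb, 2021). For Gaussian designs in proportional dimensions, even their typical length is inflated by a factor of order $\sqrt n$ (Ota, 2027). Adding noise before selection helps, because the exact interval is then never longer than the one from data splitting (Kivaranovic and Leeb, 2024).

Panigrahi, Fry and Taylor (2024) compare three methods after randomized selection: an approximate pivot based on the selective maximum likelihood estimator (MLE), an exact pivot in closed form, and data splitting. On their HIV data, the average interval lengths are $2.76$, $3.76$ and $6.58$. Part of the gap between the first two comes from the extra conditioning that gives the closed form. However, every exact method must also condition on a sufficient statistic for the nuisance parameters, and in high dimensions this can be costly too.

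How much of the gain promised by the likelihood can an exact method keep? Existing general bounds leave open that it keeps nothing.

In this paper, we answer the question for all convex selection events. Measure variances relative to their value without selection. Data splitting then has variance $s=1+\tau^{-2}$, where $\tau$ is the relative size of the added noise. Let $v_1$ and $\bar v$ be the largest and the average eigenvalue of the inverse selective Fisher information. Table 1 summarizes the result.

**Table 1.** Mean squared interval length, averaged over an orthonormal basis of contrasts, up to constants that depend only on the confidence level.

| MLE (Cramér–Rao benchmark) | Exact, earlier bound | Exact, this paper | Split |
|---|---|---|---|
| $\bar v$ | $\le s$ | $\le\min\{\sqrt{v_1s},\ \bar v^{1/3}s^{2/3}\}$ | $s$ |

On this average, exact inference beats data splitting by an unbounded factor if and only if the Cramér–Rao bound does. The order $\sqrt{v_1s}$ cannot be improved, and the bound fails without convexity. Our main theorem is finer than the table, since it charges only for the information that selection has used.

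Our bounds control sums over contrasts. They concern the exact pivot that has no extra conditioning, which generally requires numerical integration.

Section 2 gives background and a toy example. Section 3 states the main results, and Section 4 applies them to common selection procedures. Section 5 treats the selection probability, and Section 6 lists open questions. Proofs are in the Appendix.

## 2 Background

### 2.1 Some preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the semidefinite order. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants. The standard normal density and distribution function are $\phi$ and $\Phi$. We fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$.

After rescaling by the known noise level, let $y\sim\mathcal N(\mu,I_n)$. Let $\pi(y)$ be the probability, or density, of the observed selection outcome given $y$. After selection, $y$ has density proportional to

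$$\exp\{-\tfrac12\|y-\mu\|^2-W(y)\},\qquad W=-\log\pi. \tag{1}$$

Expectations refer to this law unless we say otherwise. Our only assumption on selection is the following.

**Condition (C).** $W$ is twice continuously differentiable on $\mathbb R^n$, and $0\preceq\nabla^2W\preceq\tau^{-2}I$ for some $\tau>0$.

The leading example is

$$\pi(y)=\mathbb P(y+\tau\omega\in\mathcal K\mid y),\qquad \omega\sim\mathcal N(0,I_n), \tag{2}$$

where $\omega$ is independent of $y$ and $\mathcal K$ is any convex set with nonempty interior. Section 4 verifies (C) for this and other examples.

The leftover Fisher information of Fithian et al. (2014) is $\mathcal I=\operatorname{Cov}(y)$. Let $v_1\ge\dots\ge v_n$ be the eigenvalues of $\mathcal I^{-1}$, let $\bar v$ be their mean, and set $v_{n+1}=0$. The information spent on selection is

$$D=\operatorname{tr}(I-\mathcal I).$$

### 2.2 Existing work

**Data splitting.** In (2), the vector $y-\omega/\tau$ is independent of $y+\tau\omega$ and has law $\mathcal N(\mu,sI)$, where $s=1+\tau^{-2}$ (Rasines and Young, 2023). For a unit vector $c$, it gives an interval for $\theta=c^\top\mu$ of length $2z\sqrt s$.

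**The MLE method.** Panigrahi and Taylor (2023) form Wald intervals from an estimate of $\mathcal I$. Their population length is $2z(c^\top\mathcal I^{-1}c)^{1/2}$. We use this only as a benchmark, since the intervals need not have nominal coverage.

**The exact pivot.** Put $\Gamma=y-cc^\top y$. Given $\Gamma$ and selection, $c^\top y$ has distribution function

$$F_\theta(x)=\frac{\int_{-\infty}^x\phi(u-\theta)\,\pi(\Gamma+uc)\,du}{\int_{-\infty}^\infty\phi(u-\theta)\,\pi(\Gamma+uc)\,du}.$$

Solving $F_L(c^\top y)=1-\alpha/2$ and $F_U(c^\top y)=\alpha/2$ gives an exact interval $[L,U]$ (Fithian et al., 2014; Tian and Taylor, 2018). We denote its length by $\ell(c)$. The closed form of Panigrahi et al. (2024) results from conditioning on further variables.

**The unbiased estimator.** The minimum variance unbiased estimator of $\mu$ under (1) is

$$\widehat\mu=y+\nabla W(y);$$

see Cohen and Sackrowitz (1989) and Tian and Taylor (2018) for estimators of this kind. Standard arguments, recalled in Lemma A.1, give

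$$I\preceq\mathcal I^{-1}\preceq\operatorname{Cov}(\widehat\mu)\preceq sI. \tag{3}$$

In particular, $0\le D\le n$. We study the excess variance

$$\Delta=\mathbb E\|\widehat\mu-\mu\|^2-n.$$

### 2.3 Warm-up

Take $n=1$, $\mu=0$ and $\mathcal K=[-h,h]$ in (2), with $\tau\le h\le 1/2$. The selective law has width of order $h$, so $v_1\asymp h^{-2}$. The correction $W'(y)$ is of order $1/\tau$ when $y$ is within $\tau$ of an endpoint, which happens with probability of order $\tau/h$. This suggests a variance of order $1/(h\tau)$, the geometric mean of $v_1$ and $s$.

**Proposition 2.1.** *Let $\mu=0$ and $\mathcal K=[-h,h]^k\times\mathbb R^{n-k}$ in (2), where $1\le k\le n$ and $0<\tau\le h\le1/2$. Then*

$$D\asymp k,\qquad v_1\asymp h^{-2},\qquad \Delta\asymp D\sqrt{v_1}/\tau.$$

Counting nearby faces does not work for a general convex set. It may have exponentially many faces or a curved boundary, and nearly all its mass may lie within $\tau$ of that boundary. We show that the box is nevertheless the worst case, up to a constant.

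### 2.4 Connections with other work

Tian and Taylor (2018) bound the leftover information from below, and Kivaranovic and Leeb (2024) bound the exact length by the splitting length. Neither result quantifies a gain over splitting. Ota (2027) obtains precise limits for the LASSO with Gaussian designs and no randomization.

Our proof uses the stochastic localization of Eldan (2013); see also Lee and Vempala (2024). Eldan and Lehec (2014) used it to compare log-concave and Gaussian vectors, and Klartag and Lehec (2025b) coupled localizations through a common Brownian motion. Our convexity step is the tangent-plane argument familiar from moment measures (Cordero-Erausquin and Klartag, 2015). The new step is to steer one localization so that it tracks the selection correction $\nabla W(y)$, with an error proportional to the size of that correction.

We use one recent result.

**Third-moment bound** (Letwin, 2026, Theorem 1.2 and the proof of Theorem 1.1). *If $Z$ is log-concave with mean zero and identity covariance, then for every vector $u$,*

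$$\big\|\mathbb E[(u^\top Z)ZZ^\top]\big\|^2\le8\|u\|^2. \tag{4}$$

The preprint arXiv:2612.43060 constructs a convex-order minorant, with bounded Fisher information, of any isotropic log-concave law. Our problem differs in that the law is fixed by the selection rule.

## 3 The price of exactness

### 3.1 Variance

**Theorem 3.1.** *Under (C), for every $n$, every $\mu\in\mathbb R^n$ and every $m\in\{0,\dots,n\}$,*

$$\Delta\le D+\frac{3m}{\tau^2}+\frac{16\,D\sqrt{v_{m+1}}}{\tau}.$$

*In particular, $\Delta\le D+16D\sqrt{v_1}/\tau$.*

The integer $m$ sets aside directions in which selection has used up most of the information. Each of these is charged at the rate $\tau^{-2}$ of data splitting. Proposition 2.1 shows that the bound with $m=0$ has the right order in $D$, $v_1$ and $\tau$ simultaneously.

**Corollary 3.2.** *Under (C),*

$$\bar v\le\frac1n\mathbb E\|\widehat\mu-\mu\|^2\le\min\big\{18\sqrt{v_1s},\ 21\,\bar v^{1/3}s^{2/3}\big\}.$$

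**Remark 1.** Convexity is needed. Take $n=1$ and $\mathcal K=10\tau\mathbb Z+[-\tau,\tau]$ in (2). Then $\pi(y)=p(y/\tau)$ for a fixed smooth, positive, nonconstant periodic function $p$. As $\tau\to0$, averaging over periods gives $v_1\to1$. In contrast, $\tau^2\operatorname{Var}(\widehat\mu)\to\int(p'^2/p)/\int p>0$, where the integrals are over one period.

### 3.2 Length

The next theorem shows that exact intervals are governed by $\operatorname{Cov}(\widehat\mu)$, which can be much larger than $\mathcal I^{-1}$.

**Theorem 3.3.** *Assume (C), let $c$ be a unit vector, and put $J(c)=\operatorname{Var}(c^\top\widehat\mu)$. The positive constants below depend only on their subscripts.*

*(i) We have*

$$a_\alpha J(c)\le\mathbb E\,\ell(c)^2\le8\{2+\log(1/\alpha)\}^2J(c).$$

*(ii) For every $\varepsilon>0$,*

$$\mathbb E\,\ell(c)^2\le(2z)^2+\varepsilon+C_{\alpha,\varepsilon}\{J(c)-1\}.$$

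*(iii) Let $[L',U']$ be any interval, possibly depending on the randomization, such that $\mathbb P(L'>\theta)=\mathbb P(U'<\theta)=\alpha/2$ after selection for every $\mu$. Then*

$$\mathbb E\big[(U'-\theta)_+^2+(\theta-L')_+^2\big]\ge\tfrac12a_\alpha J(c).$$

By (iii), no exact equal-tailed method can avoid the cost $J(c)$. Combining the two theorems bounds this cost.

**Corollary 3.4.** *Assume (C). Let $c^1,\dots,c^k$ be unit vectors, which may depend on the selection outcome, and let $\varrho$ be the largest eigenvalue of their Gram matrix. Then*

$$\frac1k\sum_{j=1}^k\mathbb E\,\ell(c^j)^2\le(2z)^2+\varepsilon+C_{\alpha,\varepsilon}\frac{\varrho D}{k}\Big(1+\frac{16\sqrt{v_1}}\tau\Big).$$

*If the vectors form an orthonormal basis, then*

$$a_\alpha\bar v\le\frac1n\sum_{j=1}^n\mathbb E\,\ell(c^j)^2\le C_\alpha\min\big\{\sqrt{v_1s},\ \bar v^{1/3}s^{2/3}\big\}.$$

*Along any sequence of such problems, the last average is $o(s)$ if and only if $\bar v=o(s)$.*

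## 4 Examples

### 4.1 General setup

Panigrahi et al. (2024, Section 4) consider algorithms whose stationarity conditions are affine in the data and the optimization variables, with randomization $w\sim\mathcal N(0,\Omega)$. Their examples include the LASSO, marginal screening and SLOPE. In each case,

$$\pi(y)\propto\int_{\mathcal O}\exp\big\{-\tfrac12(Py+Qo+b)^\top\Omega^{-1}(Py+Qo+b)\big\}\,do, \tag{5}$$

where $\mathcal O$ is a polyhedron and $P,Q,b$ are fixed by the selection outcome.

**Proposition 4.1.** *Suppose that $\mathcal O$ is convex with nonempty interior, $Q$ has full column rank, and $\Omega\succ0$. Then (5) satisfies (C) whenever $P^\top\Omega^{-1}P\preceq\tau^{-2}I$.*

Taking $P=-I$, $Q=I$, $b=0$ and $\Omega=\tau^2I$ gives (2).

### 4.2 The randomized LASSO

Let the columns of $X$ be in general position. Randomizing the LASSO objective with $w=\tau X^\top\omega$ amounts to running the LASSO on $y+\tau\omega$. Condition on the selected set $\mathcal E$, of size $k\ge1$, and on its signs.

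The sign constraints involve only the projection onto the column space of $X_{\mathcal E}$, and the inactive constraints involve only the orthogonal projection (Lee et al., 2016). Hence $\pi$ factorizes, and our results apply to the first factor in dimension $k$.

Let $v_1$ refer to this factor, and let $\varrho$ be the largest eigenvalue of the correlation matrix associated with $(X_{\mathcal E}^\top X_{\mathcal E})^{-1}$. Let $\ell_j$ be the exact length for the $j$th selected coefficient, in units of its unadjusted standard error. Since $D\le k$, Corollary 3.4 gives

$$\frac1k\sum_{j=1}^k\mathbb E\,\ell_j^2\le C_\alpha\,\varrho\sqrt{v_1s}.$$

This holds for every mean vector and any number of features.

### 4.3 Other selection rules

Example (2) covers selecting the largest $k$ of $n$ noisy effects. It also covers passing a specification test based on any norm of $y+\tau\omega$, such as a Euclidean or spectral norm, for which the event is not polyhedral.

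The noise need not be Gaussian. Suppose that outcome $i$ is drawn from a finite list with probability proportional to $\exp(a_i^\top y)$, where $\|a_i\|\le1/\tau$. Then $\nabla^2W$ is a covariance matrix of the vectors $a_i$, so (C) holds.

## 5 The probability of selection

The selective likelihood is hard to evaluate because it involves the Gaussian measure of the selection event. Integrating our variance bound over the noise level controls this quantity. Write $\operatorname{Ent}$ for differential entropy.

**Theorem 5.1.** *Let $\nu$ have a density proportional to $\exp\{-\|x\|^2/2-W(x)\}$ on $\mathbb R^n$, where $W$ is convex and may take the value $+\infty$. Let $\Sigma$ be its covariance, and put $D=\operatorname{tr}(I-\Sigma)$. Then*

$$0\le\tfrac12\log\det(2\pi e\Sigma)-\operatorname{Ent}(\nu)\le804\,D. \tag{6}$$

*In particular, let $u\sim\mathcal N(\mu,I_n)$ and let $\mathcal K$ be convex with nonempty interior. If $\bar u$ and $\Sigma$ are the mean and covariance of $u$ given $u\in\mathcal K$, then*

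$$\Big|\log\mathbb P(u\in\mathcal K)+\tfrac12\|\bar u-\mu\|^2-\tfrac12\log\det\Sigma\Big|\le804\,D. \tag{7}$$

For (2), apply (7) to $(y+\tau\omega)/\sqrt{1+\tau^2}$ and the rescaled set.

**Remark 2.** Restrict a standard Gaussian to $\delta\mathcal K$, for a convex body $\mathcal K$, and let $\delta\to0$. Then (6) bounds the entropy deficit of the uniform law on $\mathcal K$ by a constant times $n$. This is Bourgain's slicing conjecture, proved by Klartag and Lehec (2025a) using Guan (2024). The sharp constant is given in OpenAI (2026), and the entropy route to slicing goes back to Ball and Nguyen (2012).

We do not claim an independent proof of slicing, which already follows from (4). The contribution of (6) is to replace $n$ by $D$, which can be far smaller. For symmetric sets, $D$ is a normalized form of the total convex influence of De et al. (2022).

## 6 Discussion

For convex selection events, the leftover Fisher information gives a finite-sample guarantee for exact inference. When that information is bounded below, the total excess variance is at most of order $D/\tau$ for $\tau\le1$. Data splitting pays $n/\tau^2$.

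Several questions remain. We do not know whether $\sqrt{v_1s}$ can be replaced by $\sqrt{\bar vs}$ in Corollary 3.2. For a single contrast, we obtain only $J(c)\le\min\{s,1+\Delta\}$. Finally, the pivot that we analyze must in general be computed numerically, for example as in Liu (2023). It would be useful to have a closed-form pivot with the same guarantee for every convex event.

## Appendix: Proofs of technical results

We use Prékopa's theorem and the Brascamp–Lieb variance inequality (Brascamp and Lieb, 1976). We also use the Gaussian logarithmic Sobolev inequality and de Bruijn's identity (Bakry et al., 2014).

### A.1 Three lemmas

Write $\bar y=\mathbb Ey$, and define

$$T=\nabla W(y)-\mathbb E\nabla W(y),\qquad V=\mathbb E\|T\|^2.$$

**Lemma A.1.** *Under (C), $\widehat\mu$ is unbiased, (3) holds, and*

$$\mathbb E[T^\top(y-\bar y)]=D,\qquad \Delta=D+V.$$

*Proof.* The vector $S=\widehat\mu-\mu$ is minus the gradient of the log-density (1). Integration by parts gives

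$$\mathbb ES=0,\qquad\mathbb E[S(y-\bar y)^\top]=I,\qquad\mathbb E[SS^\top]=I+\mathbb E\nabla^2W\preceq sI.$$

The second identity and the Cauchy–Schwarz inequality give $\mathbb E[SS^\top]\succeq\mathcal I^{-1}$. The Brascamp–Lieb inequality gives $\mathcal I\preceq I$.

Since $S=(y-\bar y)+T$, we have $\mathbb E[T(y-\bar y)^\top]=I-\mathcal I$ and $\operatorname{Cov}(\widehat\mu)=2I-\mathcal I+\operatorname{Cov}(T)$. Now take traces. ∎

Next we write $T$ as a martingale with bounded volatility. Let $\xi_t=ty+B'_t$, where $B'$ is an independent standard Brownian motion in $\mathbb R^n$. Let $(\mathcal F_t)$ be the augmented filtration of $\xi$.

**Lemma A.2.** *Under (C), there are an $(\mathcal F_t)$-Brownian motion $B$ and adapted symmetric matrices $H_t$ such that*

$$T=\int_0^\infty H_t\,dB_t,\qquad0\preceq H_t\preceq\lambda(t)I,\qquad\int_0^\infty\lambda(t)^2dt\le\tau^{-2},$$

*where $\lambda$ is deterministic. Consequently $\operatorname{Cov}(T)=\int_0^\infty\mathbb EH_t^2\,dt\preceq\tau^{-2}I$.*

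*Proof.* Given $\mathcal F_t$, the density of $y$ is proportional to (1) times $\exp(\xi_t^\top y-t\|y\|^2/2)$. Let $a_t$ and $A_t$ be its mean and covariance. By the standard filtering equations, $B_t=\xi_t-\int_0^ta_r\,dr$ is a Brownian motion, and $da_t=A_t\,dB_t$.

Integration by parts under the conditional law gives $\mathbb E[S\mid\mathcal F_t]=\xi_t-ta_t$. Hence

$$\mathbb E[T\mid\mathcal F_t]=\xi_t-(1+t)a_t+\bar y=\int_0^tH_r\,dB_r,\qquad H_r=I-(1+r)A_r.$$

The conditional negative log-density has Hessian between $(1+t)I$ and $(1+t+\tau^{-2})I$. As in Lemma A.1,

$$(1+t+\tau^{-2})^{-1}I\preceq A_t\preceq(1+t)^{-1}I.$$

We may therefore take $\lambda(t)=\tau^{-2}/(1+t+\tau^{-2})$, whose square has integral $\tau^{-4}/(1+\tau^{-2})\le\tau^{-2}$. Finally, $y=\lim\xi_t/t$ is $\mathcal F_\infty$-measurable, so the martingale converges to $T$ in $L^2$. ∎

We now recall stochastic localization (Eldan, 2013). Let $p_0$ be a strongly log-concave density, and let $C_t$ be a bounded adapted matrix process. Put

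$$p_t(x)\propto\exp\big(\zeta_t^\top x-\tfrac12x^\top Q_tx\big)\,p_0(x),$$

$$d\zeta_t=C_t\,dB_t+C_tC_t^\top b_t\,dt,\qquad dQ_t=C_tC_t^\top dt, \tag{8}$$

where $\zeta_0=0$, $Q_0=0$, and $b_t,\Sigma_t$ are the mean and covariance of $p_t$.

Itô's formula gives $dp_t(x)=p_t(x)(x-b_t)^\top C_t\,dB_t$. Thus $p_t(x)$ is a nonnegative local martingale, and $\mathbb Ep_t\le p_0$. Both sides integrate to one, so $\mathbb Ep_t=p_0$ almost everywhere. The first two moments satisfy

$$db_t=\Sigma_tC_t\,dB_t,\qquad d\Sigma_t=\sum_i\Sigma_t^{1/2}\Xi_i\Sigma_t^{1/2}dB_t^i-\Sigma_tC_tC_t^\top\Sigma_t\,dt. \tag{9}$$

Here $\Xi_i=\int(u_i^\top Z)ZZ^\top p_t(x)\,dx$, where $Z=\Sigma_t^{-1/2}(x-b_t)$ and $u_i$ is the $i$th column of $\Sigma_t^{1/2}C_t$. By (4),

$$\sum_i\|\Xi_i\|^2\le8q_t,\qquad q_t:=\|\Sigma_t^{1/2}C_t\|^2. \tag{10}$$

**Lemma A.3.** *Let $p_0$ be the density (1), take $B$ and $H_t$ from Lemma A.2, and fix $\eta,\gamma>0$. With the control*

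$$C_t=\eta(\Sigma_t+\gamma I)^{-1}H_t,$$

*the system (8) has an adapted solution for all time. The matrices $G_t=\Sigma_t(\Sigma_t+\gamma I)^{-1}$ satisfy*

$$\mathbb E\|G_t-G_0\|^2\le\frac{5\eta^2}{4\gamma}V\qquad\text{for all }t.$$

*Proof.* The mean and covariance are smooth functions of $(\zeta,Q)$ on $\{Q\succ-I\}$, and $H_t$ is bounded. So the coefficients of (8) are locally Lipschitz. Since $\|C_t\|_{\rm op}\le\eta\lambda(t)/\gamma$, the matrix $Q_t$ stays in a bounded set of positive semidefinite matrices. On that set, the derivative of the mean in $\zeta$ is the covariance, which is at most $I$. The coefficients therefore grow at most linearly, and the solution does not explode.

Put $N=\sqrt\gamma\,\Sigma_t^{1/2}(\Sigma_t+\gamma I)^{-1}$. This matrix is symmetric, and $\|N\|_{\rm op}\le1/2$. As $\Sigma_t^{1/2}C_t=\eta NH_t/\sqrt\gamma$, we have

$$q_t\le\frac{\eta^2}{4\gamma}\|H_t\|^2.$$

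Apply Itô's formula to $G_t=I-\gamma(\Sigma_t+\gamma I)^{-1}$, using (9). This gives

$$dG_t=\sum_iN\Xi_iN\,dB_t^i-E_t\,dt,$$

$$E_t=N\Big(\Sigma_t^{1/2}C_tC_t^\top\Sigma_t^{1/2}+\sum_i\Xi_iG_t\Xi_i\Big)N.$$

Since $0\preceq G_t\preceq I$, (10) shows that $E_t\succeq0$ and $\operatorname{tr}E_t\le9q_t/4$. Also $G_0-G_t\preceq I$. The drift of $\|G_t-G_0\|^2$ is therefore

$$\sum_i\|N\Xi_iN\|^2+2\operatorname{tr}\{(G_0-G_t)E_t\}\le\frac{8q_t}{16}+\frac{9q_t}2=5q_t.$$

The martingale part has bounded integrands. Take expectations and use $\int_0^\infty\mathbb E\|H_t\|^2dt=V$. ∎

### A.2 Proofs for Section 3.1

*Proof of Theorem 3.1.* By Lemma A.1, it suffices to show that

$$V\le\frac{3m}{\tau^2}+\frac{16D\sqrt{v_{m+1}}}{\tau}. \tag{11}$$

For $m=n$, this follows from Lemma A.2. For $m<n$, we run the process of Lemma A.3 and bound $\mathbb E[T^\top(b_t-\bar y)]$ from both sides.

*Step 1: an upper bound from convexity.* The function $W$ grows at most quadratically, so all expectations below are finite. Jensen's inequality and $\mathbb Ep_t=p_0$ give

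$$\mathbb EW(b_t)\le\mathbb E\int Wp_t=\mathbb EW(y).$$

Convexity also gives $W(b_t)\ge W(y)+\nabla W(y)^\top(b_t-y)$. Hence $\mathbb E[\nabla W(y)^\top(b_t-y)]\le0$. Since $\mathbb Eb_t=\bar y$, we may replace $\nabla W(y)$ by $T$. By Lemma A.1,

$$\mathbb E[T^\top(b_t-\bar y)]\le\mathbb E[T^\top(y-\bar y)]=D.$$

*Step 2: a lower bound from the coupling.* By (9), $db_t=\eta G_tH_t\,dB_t$. The Itô isometry gives

$$\mathbb E[T^\top(b_t-\bar y)]=\eta\int_0^t\mathbb E\operatorname{tr}(G_rH_r^2)\,dr.$$

We replace $G_r$ by $G_0$. Using $\|H_r^2\|\le\lambda(r)\|H_r\|$, Lemma A.3 and the Cauchy–Schwarz inequality twice,

$$\int_0^\infty\mathbb E\big|\operatorname{tr}\{(G_r-G_0)H_r^2\}\big|\,dr\le\Big(\frac{5\eta^2V}{4\gamma}\Big)^{1/2}\int_0^\infty\lambda(r)\big(\mathbb E\|H_r\|^2\big)^{1/2}dr\le\frac{\sqrt5\,\eta}{2\tau\sqrt\gamma}V.$$

Choose $\eta=\tau\sqrt{\gamma/5}$, so that the last expression is $V/2$. Letting $t\to\infty$ and using Step 1,

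$$\operatorname{tr}\{G_0\operatorname{Cov}(T)\}-\frac V2\le\frac{\sqrt5\,D}{\tau\sqrt\gamma}.$$

*Step 3: the choice of $\gamma$.* Take $\gamma=1/(3v_{m+1})$. Let $\Pi$ project onto the eigenvectors of $\mathcal I^{-1}$ for $v_1,\dots,v_m$. Since $\Sigma_0=\mathcal I$, we have $G_0\succeq\frac34(I-\Pi)$. Together with $\operatorname{Cov}(T)\preceq\tau^{-2}I$, this gives

$$\operatorname{tr}\{G_0\operatorname{Cov}(T)\}\ge\tfrac34(V-m\tau^{-2}).$$

Thus $V\le3m\tau^{-2}+4\sqrt{15}\,D\sqrt{v_{m+1}}/\tau$, and $4\sqrt{15}<16$. ∎

*Proof of Corollary 3.2.* The lower bound is in (3). For the upper bounds, we use $D\le n$, $\tau^{-2}\le s$ and $v_i,s\ge1$. Taking $m=0$ gives $1+\Delta/n\le2+16\sqrt{v_1s}$.

Next put $x=\bar v^{2/3}s^{1/3}$ and $m=\#\{i:v_i>x\}$. Then $m\le n\bar v/x$ and $v_{m+1}\le x$, so

$$1+\Delta/n\le2+3\bar vs/x+16\sqrt{xs}=2+19\,\bar v^{1/3}s^{2/3}.\qquad∎$$

### A.3 Proofs for Section 3.2

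*Proof of Theorem 3.3.* Condition on $\Gamma$. Then $X=c^\top y$ has a density $f=f_\theta$ of the form (1) in one dimension, and $f_{\theta+t}(x)\propto e^{tx}f(x)$. The function $S=-f'/f$ is increasing, and $S(X)=c^\top\widehat\mu-\theta$.

In Steps 1–3, expectations and $L^p$ norms $\|\cdot\|_p$ are conditional on $\Gamma$, and $J=\mathbb ES(X)^2\ge1$. The bounds are affine in $J$, so averaging over $\Gamma$ proves (i) and (ii).

*Step 1: the upper bound in (i).* Let $S_+$ and $S_-$ be the positive and negative parts of $S$. Put $\kappa=2+\log(1/\alpha)$ and

$$R_+(x)=\mathbb E[S_+(X)\mid X>x],\qquad R_-(x)=\mathbb E[S_-(X)\mid X<x].$$

Fix $x$, and let $f^*=\sup_{u\ge x}f(u)=\int_x^\infty S_+f$. Then $R_+=f^*/\{1-F_\theta(x)\}$ and $R_+\ge S(x)$. Set $t=\kappa R_+$. Log-concavity gives $f(u)\le f(x)e^{-S(x)(u-x)}$, so

$$\int_{-\infty}^xe^{t(u-x)}f(u)\,du\le\frac{f^*}{(\kappa-1)R_+}.$$

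To the right of $x$, the density is at most $f^*$ and has mass $f^*/R_+$. Moving this mass as far left as the bound allows gives

$$\int_x^\infty e^{t(u-x)}f(u)\,du\ge\frac{f^*(e^\kappa-1)}{\kappa R_+}.$$

The ratio of the second integral to the first is at least $(e^\kappa-1)/2\ge2/\alpha$. Hence $F_{\theta+t}(x)\le\alpha/2$, that is, $U-\theta\le\kappa R_+$. Symmetrically, $\theta-L\le\kappa R_-$. Therefore

$$\ell\le\kappa(R_++R_-). \tag{12}$$

On the quantile scale, $R_\pm$ are Hardy averages of $S_\pm$. Hardy's inequality gives $\|R_\pm\|_2\le2\|S_\pm\|_2$, and so $\mathbb E\ell^2\le8\kappa^2J$.

*Step 2: the lower bound in (i).* Define $M=M(x)\in[L,U]$ by $F_M(x)=1/2$, and put $g=f_M(x)$. The slope of $-\log f_M$ at $x$ is $\theta+S(x)-M$. Each side of $x$ has mass $1/2$, so the tangent bound gives $|\theta+S(x)-M|\le2g$.

A log-concave law has increasing hazard rate. Under $f_M$, and given either side of $x$, the distance $|X-x|$ is therefore stochastically at most an exponential variable of rate $2g$. It follows that

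$$\frac{1-F_{M+t}(x)}{F_{M+t}(x)}\le\frac{2g+t}{2g-t},\qquad0<t<2g.$$

At $t=U-M$, the left side equals $(2-\alpha)/\alpha$. Thus $U-M\ge2g(1-\alpha)$, and

$$|\theta+S-M|\le\ell/(1-\alpha). \tag{13}$$

Now put $\rho=\alpha/(2-\alpha)$, and define $x_u$ by $1-F_\theta(x_u)=u$. For $u\le1-\alpha/2$, we have $\theta':=U(x_u)\ge\theta$. By the monotone likelihood ratio property,

$$\mathbb P_{\theta'}(X>x_{\rho u})\ge\rho\,\mathbb P_{\theta'}(X>x_u)=\alpha/2.$$

Hence $L(x_{\rho u})\le U(x_u)$. Since $L(x_w)>\theta$ only for $w<\alpha/2$, the substitution $w=\rho u$ gives

$$\|(L-\theta)_+\|_2\le\sqrt\rho\,\|(U-\theta)_+\|_2.$$

These norms are finite by Step 1. As $(U-\theta)_+\le\ell+(L-\theta)_+$, we obtain $\|(U-\theta)_+\|_2\le\|\ell\|_2/(1-\sqrt\rho)$. The same bound holds for $(\theta-L)_+$. Finally, $|M-\theta|\le(U-\theta)_++(\theta-L)_+$, so (13) gives

$$\sqrt J\le\Big(\frac1{1-\alpha}+\frac2{1-\sqrt\rho}\Big)\|\ell\|_2.$$

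*Step 3: part (ii).* We first show that $\mathbb E\ell^2\to(2z)^2$ along any sequence of these one-dimensional problems with $J\to1$.

Translation does not change lengths, so assume $\mathbb EX=0$. Write $S=X+T$. By Lemma A.1, $\mathbb ET^2\le J-1\to0$. The logarithmic Sobolev and Pinsker inequalities then give $f\to\phi$ in $L^1$.

Every tilt of $f$ has variance at most one, so $\int e^{tx}f\le e^{t^2/2}$. By the Cauchy–Schwarz inequality, $\int e^{tx}|f-\phi|\to0$ for each $t$. Thus $F_{\theta+t}(x)\to\Phi(x-t)$. Monotonicity in $t$ shows that the length at each fixed $x$ tends to $2z$. Since $f\to\phi$ in $L^1$, we get $\ell\to2z$ in probability.

In (12), use $S_\pm\le|X|+|T|$. By Hardy's inequality, the averages of $|X|$ are bounded in $L^4$, and those of $|T|$ tend to zero in $L^2$. So $\ell^2$ is uniformly integrable, which proves the limit.

Consequently there is $\delta=\delta(\alpha,\varepsilon)>0$ such that $J\le1+\delta$ implies $\mathbb E\ell^2\le(2z)^2+\varepsilon$. If $J>1+\delta$, Step 1 gives $\mathbb E\ell^2\le8\kappa^2(1+1/\delta)(J-1)$.

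*Step 4: part (iii).* This is the classical optimality argument; see Fithian et al. (2014). Fix $\theta_1>\theta$. Given $y$ and selection, the law of the randomization does not depend on $\mu$. So $\{U'<\theta_1\}$ defines a randomized test based on $y$, with size exactly $\alpha/2$ whenever $c^\top\mu=\theta_1$.

The statistic $\Gamma$ is complete and sufficient for that subfamily, so the test has conditional size $\alpha/2$ given $\Gamma$. The Neyman–Pearson lemma, applied conditionally, gives $\mathbb P(U'<\theta_1)\le\mathbb P(U<\theta_1)$. Integrating over $\theta_1$ yields $\mathbb E(U'-\theta)_+^2\ge\mathbb E(U-\theta)_+^2$. The lower endpoints are treated in the same way. Now use $\ell^2\le2(U-\theta)_+^2+2(\theta-L)_+^2$ and (i). ∎

*Proof of Corollary 3.4.* We have $\operatorname{Cov}(\widehat\mu)-I\succeq0$ and $\sum_jc^j(c^j)^\top\preceq\varrho I$. Hence $\sum_j\{J(c^j)-1\}\le\varrho\Delta$, and the first claim follows from Theorems 3.1 and 3.3(ii).

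For an orthonormal basis, $\sum_jJ(c^j)=\mathbb E\|\widehat\mu-\mu\|^2$. Apply Corollary 3.2 and Theorem 3.3(i). ∎

### A.4 Proofs for the examples

*Proof of Proposition 4.1.* The integral (5) is finite, positive and smooth in $y$. It is log-concave by Prékopa's theorem. Differentiating twice gives

$$\nabla^2W=P^\top\Omega^{-1}P-\operatorname{Cov}(P^\top\Omega^{-1}Qo)\preceq P^\top\Omega^{-1}P,$$

where $o$ has density proportional to the integrand. ∎

*Proof of Proposition 2.1.* The coordinates are independent, so it suffices to take $k=n=1$. The selective density is $f=\phi\pi/\int\phi\pi$, and $\int\phi\pi\asymp h$. Therefore $\operatorname{Var}(y)\ge1/(12\sup f^2)\ge ah^2$, where $a>0$ denotes an absolute constant.

Conditioning on $y+\tau\omega$ shows that $\operatorname{Var}(y)\le h^2+\tau^2\le2h^2\le1/2$. Hence $v_1\asymp h^{-2}$, $v_1\ge2$ and $1/2\le D\le1$.

Next, $\pi(h)\ge1/2-\Phi(-2)>0.47$ and $\pi(h+\tau)\le\Phi(-1)<0.16$. So $f(h)\asymp1/h$ and $f(h+\tau)\le0.35f(h)$. By the Cauchy–Schwarz inequality,

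$$\operatorname{Var}(\widehat\mu)=4\int\big\{(\sqrt f)'\big\}^2\ge\frac4\tau\Big(\sqrt{f(h)}-\sqrt{f(h+\tau)}\Big)^2\ge\frac a{h\tau}.$$

Since $\operatorname{Var}(\widehat\mu)\ge v_1\ge2$, we have $\Delta\ge\operatorname{Var}(\widehat\mu)/2$. Theorem 3.1 gives the matching upper bound. ∎

### A.5 Proof of Theorem 5.1

The lower bound in (6) is the maximum entropy property of the Gaussian. For the upper bound, we may centre $\nu$, since a translation only adds an affine term to the translated $W$. Let $\sigma_i^2\le1$ be the eigenvalues of $\Sigma$, and put $\Lambda=\log\det\Sigma^{-1}\ge D$.

*Step 1: a bound in terms of $\Lambda$.* Let $\nu_\tau$ be the law of $(X+\tau\omega)/\sqrt{1+\tau^2}$, where $X\sim\nu$. Its density relative to $\mathcal N(0,I)$ is smooth and positive, and it is log-concave by Prékopa's theorem. As a convolution with a Gaussian of variance $\tau^2/(1+\tau^2)$, it has negative log-density with Hessian at most $(1+\tau^{-2})I$.

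So $\nu_\tau$ has the form (1) with $\mu=0$, and it satisfies (C). Its spent information is at most $D$, and its inverse covariance has eigenvalues

$$\frac{1+\tau^2}{\sigma_i^2+\tau^2}\le\min\{\sigma_i^{-2},\,1+\tau^{-2}\}.$$

Let $V_\tau$ be the quantity $V$ for $\nu_\tau$. Because $\nu_\tau$ is centred, $V_\tau$ is its Fisher information relative to $\mathcal N(0,I)$. De Bruijn's identity gives

$$\operatorname{KL}\big(\nu\,\|\,\mathcal N(0,I)\big)=\int_0^\infty V_\tau\,\frac{\tau\,d\tau}{1+\tau^2}.$$

For $\tau\le1/2$, apply (11) with $m=m(\tau)=\#\{i:\sigma_i^2<\tau\}$. This gives $V_\tau\le3m(\tau)\tau^{-2}+16D\tau^{-3/2}$, so this range contributes at most $3\Lambda+23D$.

For $\tau>1/2$, take $m=0$. Then $V_\tau\le16\sqrt5\,D/\tau$, so this range contributes at most $40D$. Therefore

$$\frac n2\log(2\pi e)-\operatorname{Ent}(\nu)=\operatorname{KL}\big(\nu\,\|\,\mathcal N(0,I)\big)+\frac D2\le67\log\det\Sigma^{-1}. \tag{14}$$

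*Step 2: removing the small eigenvalues.* Let $\Pi$ project onto the eigenvectors with $\sigma_i^2<1/2$. Its rank is at most $2D$. Stretch these directions to have unit variance, and call the resulting density $p_0$. Its covariance satisfies

$$\Sigma_0\preceq I,\qquad\log\det\Sigma_0^{-1}\le2D,\qquad\operatorname{tr}(\Pi\Sigma_0)\le2D.$$

The middle expression in (6) is invariant under invertible linear maps. It is thus at most $\frac n2\log(2\pi e)-\operatorname{Ent}(p_0)$.

Run (8) from $p_0$ with $C_t=\Pi$ up to time one. The function $-\log p_0(x)-\|(I-\Pi)x\|^2/2$ is convex, and $Q_1=\Pi$. So $p_1$ satisfies the hypothesis of the theorem, and (14) applies to it. By concavity of entropy and $\mathbb Ep_1=p_0$,

$$\frac n2\log(2\pi e)-\operatorname{Ent}(p_0)\le67\,\mathbb E\log\det\Sigma_1^{-1}.$$

Itô's formula and (9) give

$$d\log\det\Sigma_t=\sum_i\operatorname{tr}(\Xi_i)\,dB_t^i-\Big(q_t+\frac12\sum_i\|\Xi_i\|^2\Big)dt.$$

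Here $q_t=\operatorname{tr}(\Pi\Sigma_t)$. The law of total covariance gives $\mathbb E\Sigma_t\preceq\Sigma_0$, so $\mathbb Eq_t\le2D$. By (10), the stochastic integral is a martingale and the bracket is at most $5q_t$. Hence

$$\mathbb E\log\det\Sigma_1^{-1}\le2D+10D=12D.$$

This proves (6), since $67\cdot12=804$.

*Step 3: the selection probability.* Let $\nu$ be the law of $u$ given $u\in\mathcal K$. Then

$$-\log\mathbb P(u\in\mathcal K)=\operatorname{KL}\big(\nu\,\|\,\mathcal N(\mu,I)\big)=\frac12\|\bar u-\mu\|^2-\frac12\log\det\Sigma-\frac D2+\Big\{\frac12\log\det(2\pi e\Sigma)-\operatorname{Ent}(\nu)\Big\}.$$

Inequality (7) now follows from (6). ∎
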